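# Efficient Reinforcement Learning with Finite Memory and Unknown Diameter via Self-Timed Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for average-reward reinforcement learning need memory that grows with the diameter $D$ of the environment, whereas the published finite-memory methods must be given a lower bound on its transition probabilities. We determine how fast an agent can learn when its memory is fixed before the environment is chosen. Our main result converts any learning algorithm for communicating MDPs into a finite automaton whose learning time is at most the larger of the original one and $cD^2$, for any prescribed $c>0$ and at three times the error tolerance. In particular, the polynomial learning time of UCRL2 is attainable with polynomially many bits, independently of $D$. The exponent is optimal: every finite-state agent needs time $\Omega(D^2)$, although $O(D)$ is possible with unbounded memory. We also determine the trade-off between these extremes. For a fixed MDP size and tolerance, and large $R$, learning in time $RD$ for all $D\le D_{\max}$ takes $\log_2\log_R D_{\max}\pm O(1)$ bits.

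## 1 Introduction

In average-reward reinforcement learning (RL), an agent follows a single trajectory through an unknown Markov decision process (MDP) and tries to collect reward at the best possible rate. The difficulty is governed by the numbers $n$ of states and $m$ of actions, and by the diameter $D$, the time it takes to travel between states. Algorithms such as UCRL2 [8] become $\varepsilon$-optimal after $\mathrm{poly}(n,m,D,1/\varepsilon)$ steps without being told $D$. They rely on counters that keep growing. The counters cannot simply be capped, because a rare transition can make $D$ arbitrarily large even when $n=3$.

A physical agent has a fixed number of memory states. Learning under this restriction has been studied since Robbins [17] and Cover and Hellman [3], mostly for bandits, where no travel is involved. For MDPs, finite-memory learners were constructed in [11, 10]. Their size is computed from a known lower bound on the non-zero transition probabilities, and hence from a known bound on $D$. This leaves a basic problem open: *can an agent whose memory does not depend on the transition probabilities learn in polynomial time, and how much time does the restriction cost?*

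We answer both questions. Our agent never stores a duration or an estimate of a transition probability. It stores policies whose running times are comparable to the time scales of the MDP, and it runs them whenever it needs a clock.

### Contributions

We consider communicating MDPs with unknown support, transition probabilities and rewards. The agent has one trajectory and no resets.

1. Every finite-state agent that learns all such MDPs has worst-case learning time $\Omega(D^2)$ (Theorem 4). The constant depends on the agent.
2. Our main result (Theorem 11) shows that this is the only cost. Any learning algorithm can be made finite-state at the price of an additive term $cD^2$, which has no dependence on $n$, $m$ or $\varepsilon$. In particular, $O(n^5m\log(nm/\varepsilon))$ bits suffice for learning time $\tilde O(n^2mD^2/\varepsilon^2)$ in all communicating MDPs (Corollary 12). We know of no earlier polynomial learning-time bound for an agent whose memory is independent of the transition probabilities.
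3. For fixed $n,m,\varepsilon$, we determine up to an additive constant the number of bits needed for learning time $RD$ on all diameters $D\le D_{\max}$ (Theorem 15). The lower bound holds even if the agent has coins of arbitrary real bias.

**Outline.** Section 2 fixes the model and Section 3 gives the lower bounds. Section 4 develops our tools under the assumption that the agent can jump to any state. Section 5 removes this assumption and proves the main result. Section 6 derives the time–memory trade-off, and Section 7 discusses related work.

## 2 Background

An *MDP* $\mathcal M=(S,A,s_0,P,r)$ has $n=|S|\ge2$ states and $m=|A|\ge 2$ actions. Playing $a$ in $s$ leads to $s'$ with probability $P(s,a,s')$ and yields a reward in $\{0,1\}$ with mean $r(s,a)$. Rewards in $[0,1]$ reduce to this case by randomised rounding.

The *diameter* $D\geq 1$ is the maximum over $x\neq y$ of the least expected time in which a policy can reach $y$ from $x$. The MDP is *communicating* if $D<\infty$.

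We use two standard facts about communicating MDPs [16, 8]. First, for each $y$ there is a memoryless policy that reaches $y$ from every state in expected time at most $D$. Second, the optimal limit-average reward $g^*$ does not depend on the initial state, and there is $h:S\to\mathbb R$ with

$$g^*+h(s)=\max_{a}\Big[r(s,a)+\sum_{s'}P(s,a,s')h(s')\Big].\tag{1}$$

By (1), $h$ increases by at most $1$ per step in expectation under any action, so $\max h-\min h\le D$. Summing (1) along a run then shows that no policy collects more than $Tg^*+D$ expected reward in $T$ steps.

**Definition 1.** An *agent* consists of a countable set $U$ of memory states, an initial memory state (possibly random and dependent on $s_0$), an action rule $U\times S\to\mathcal D(A)$ and an update rule $U\times S\times A\times\{0,1\}\times S\to\mathcal D(U)$. Here $\mathcal D(X)$ is the set of distributions on $X$. The agent is *finite-state*, with $\log_2|U|$ *bits*, if $U$ is finite. It *uses $b(T)$ bits up to time $T$* if at most $2^{b(T)}$ memory states can occur in the first $T$ steps.

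The rules may depend on $S$, $A$ and the desired accuracy. They do not depend on $P$, on $r$ or on the time.

**Definition 2.** The *regret* of an agent $\mathcal A$ in $\mathcal M$ is $\mathrm{Reg}(T)=Tg^*-\mathbb E\sum_{i<T}r_i$, where $r_i$ is the reward at step $i$. Its *learning time* is

$$\mathcal T_\varepsilon(\mathcal A,\mathcal M)=\sup\{T\in\mathbb N\mid \mathrm{Reg}(T)>\varepsilon T\},\qquad\sup\emptyset=0 .$$

Thus the expected average reward is at least $g^*-\varepsilon$ at every time after $\mathcal T_\varepsilon$.

**Example 3.** For $n\ge3$, let $\mathcal M(p,q,\eta)$ have states $1,\dots,n$, initial state $1$ and a distinguished action $a$.

| State | Action $a$ | Any other action |
|---|---|---|
| $1$ | to $2$ with probability $p$, otherwise stay | to $3$ with probability $\eta$, otherwise stay |
| $2$ | to $3$ with probability $q$, otherwise stay | to $1$ |
| $3,\dots,n$ | one step along the cycle $3\to\dots\to n\to3$ | to $1$ |

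The reward is $1$ for playing $a$ on the cycle and $0$ otherwise. For $0<\eta\le p\le 1/n$, both $\mathcal M(p,p,0)$ and $\mathcal M(p,0,\eta)$ are communicating with $g^*=1$. The first has $2/p\le D\le3/p$, and the second has $D\le2/\eta$. Waiting in state $2$ is necessary in the first and useless in the second.

**Remarks.** Geometric variables take values in $\{1,2,\dots\}$. If $G$ is geometric with mean $\ell$, then $\mathbb P[G\le k]\le k/\ell$, and the total variation distance between $G$ and $G+1$ is $1/\ell$. The sum of an independent geometric number of i.i.d. geometric variables is geometric, and the means multiply.

## 3 Negative Results

In Example 3, each trip to state $2$ costs $1/p$ steps, so an efficient agent should wait there for about $1/p$ steps. A finite-state agent cannot do this for every $p$.

**Theorem 4.** *Let $n\ge3$ and $\varepsilon\le1/4$. Suppose that a finite-state agent has finite learning time $\mathcal T_\varepsilon$ in every communicating MDP. Then there is $c>0$ such that $\mathcal T_\varepsilon\ge cD^2$ in $\mathcal M(p,p,0)$ for all sufficiently small $p$.*

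A *stay* begins when the agent moves from $1$ to $2$. Its *length* $w\in\mathbb N\cup\{\infty\}$ is the number of consecutive times the agent then plays $a$. If $q=0$, the law of $w$ depends only on the memory state $u$ at the beginning of the stay. In particular, it does not depend on $p$. We denote this law by $\mathbb P_u$.

**Lemma 5.** *Fix $0<\eta\le p$ and $T\geq 1$. For $I\subseteq\mathbb N\cup\{\infty\}$, let $f(I)$ be the probability in $\mathcal M(p,0,0)$ that a stay with length in $I$ begins within $T$ steps. Then:*

1. $f(I)\le pT\max_u\mathbb P_u[w\in I]$.
2. *In $\mathcal M(p,p,0)$, $\ \mathrm{Reg}(T)/T\ge 1-f(I^c)-p^2T\max_u\mathbb E_u[w\mathbf 1_{w\in I}]$.*
3. *In $\mathcal M(p,0,\eta)$, $\ \mathrm{Reg}(T')/T'\ge f([T',\infty])-\eta T$ for every $T'\geq 1$.*

*Proof.* In expectation, at most $pT$ stays begin within $T$ steps. This gives part 1.

For part 2, take a run in $\mathcal M(p,0,0)$ and mark each play of $a$ in state $2$ independently with probability $p$. A run in $\mathcal M(p,p,0)$ can be coupled to agree with it up to the first mark, and earns nothing before that mark. A mark within $T$ steps falls in a stay with length outside $I$ with probability at most $f(I^c)$. It falls in a stay with length in $I$ with probability at most $p\cdot pT\max_u\mathbb E_u[w\mathbf 1_{w\in I}]$.

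For part 3, couple runs in $\mathcal M(p,0,0)$ and $\mathcal M(p,0,\eta)$ until the latter moves from $1$ to $3$. This happens within $T$ steps with probability at most $\eta T$. If it does not, and a stay of length at least $T'$ begins within $T$ steps, then the first $T'$ rewards are zero. ∎

*Proof of Theorem 4.* Letting $T'\to\infty$ and then $\eta\to0$ in part 3 gives $f(\{\infty\})\le1/4$ for all $p$ and $T$. Since $w$ is an absorption time of a finite Markov chain, $C=1+\max_u\mathbb E_u[w\mathbf 1_{w<\infty}]$ is finite. It is independent of $p$. Part 2 with $I=\mathbb N$ and $T=\lfloor1/(4Cp^2)\rfloor$ gives $\mathrm{Reg}(T)\ge T/2$. Hence $\mathcal T_\varepsilon\ge T$, while $D\le3/p$. ∎

On a bounded range of diameters an agent can do better, since a coin of bias $p$ lets it wait for $1/p$ steps. The next result shows that each such time scale costs a memory state, whichever coins are used.

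**Theorem 6.** *Let $n\ge3$ and $\varepsilon\le1/4$, and let $R\ge1$ be an integer. If an agent with $N$ memory states has $\mathcal T_\varepsilon\le RD$ in every MDP with $D\le D_{\max}$, then $D_{\max}<n(20R)^{8N+3}$.*

The proof, in Appendix A, shows that stay lengths must have noticeable probability at every scale up to about $D_{\max}$. A rank argument bounds the number of such scales by $N$.

## 4 Warm-Up: The Agent May Jump to Any State

In this section we ignore the cost of travel and count only *queries*. Fix a parameter $Z\ge1$. A query $(x,K,\pi)$ consists of a set $K\subseteq S$, a state $x\in K$ and a policy $\pi\in A^K$. It is answered by following $\pi$ from $x$. After each step the run stops if it has left $K$, and otherwise it stops with probability $1/Z$. The answer is the final state and the last reward. For $Z=1$, a query is one sample from a generative model.

A *token* is a register holding a state. To *advance it by $(K,\pi)$* is to issue a query from that state and store the resulting state.

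Fix also $\delta\in(0,1/2]$, and put

$$\kappa=\Big(\frac\delta n\Big)^n,\quad F=\frac{n^2}{\kappa\delta},\quad \alpha=\Big(\frac{\kappa}{8n^2m}\Big)^n,\quad \nu=\Big\lceil\frac1{\delta^2}\ln\frac{2nm^n}{\delta}\Big\rceil,\quad\Lambda=\frac{72\,\nu n^4m^nF}{\delta^2\alpha\kappa}.$$

These constants are independent of $D$ and $Z$, and $\log\Lambda=O(n^2\log(nm/\delta))$.

### 4.1 Links, Clusters and Clocks

For $K\subsetneq S$ and $\pi\in A^K$, let $t(K,\pi)$ be the maximum over $x\in K$ of the expected time that $\pi$ takes to leave $K$ from $x$.

**Definition 7.** A *link* is a tuple $e=(x_e,y_e,K_e,\pi_e)$ with $x_e\in K_e$, $y_e\notin K_e$ and $\pi_e\in A^{K_e}$. It is *$B$-good* if $t(K_e,\pi_e)\le B$ and, starting from $x_e$, the policy $\pi_e$ leaves $K_e$ at $y_e$ with probability at least $\delta/n$.

A *cluster* $(K,E)$ is a non-empty set $K\subseteq S$ with a set $E$ of at most $2n-2$ links, such that $K_e\cup\{y_e\}\subseteq K$ for all $e\in E$ and the edges $x_e\to y_e$ make $K$ strongly connected. It is *$B$-good* if all its links are. We write $t(E)=\max_{e\in E}t(K_e,\pi_e)$, with $t(\emptyset)=0$.

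To *attempt* a simple path of links, run their policies in turn, each until it leaves its set, and give up as soon as one leaves at the wrong state. For good links from a set $E$,

$$\text{an attempt takes expected time at most }(n-1)\,t(E)\text{ and succeeds with probability at least }\kappa.\tag{2}$$

The *clock* of a cluster $(K,E)$ emits one initial tick and then goes through the pairs $(e,x)$ with $e\in E$ and $x\in K_e$. For each pair, it places a token on $x$ and repeatedly advances it by $(K_e,\pi_e)$, ticking before each query issued from $x$. When the token leaves $K_e$, it is put back on $x$ with probability $1-1/F$. Otherwise the clock proceeds to the next pair.

A *rollout of $(x,\pi)$*, for $x\in K$ and $\pi\in A^K$, runs a fresh clock together with a second token. This token starts at $x$ and is advanced by $(K,\pi)$ once per tick. The rollout ends when this token leaves $K$ or the clock finishes.

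**Lemma 8.** *Let $(K,E)$ be a $B$-good cluster, where $B\ge D+Z$. A rollout of $(x,\pi)$ has the same outcome as following $\pi$ from $x$ for $L$ steps or until it leaves $K$. Here $L$ is independent of the trajectory and is a sum of at most $2n^2$ independent geometric variables whose laws do not depend on $(x,\pi)$. Their largest mean $\ell$ satisfies*

$$\frac{n\,t(E)}{\kappa\delta}\le\ell\le2FB .$$

*A rollout makes at most $4n^3\ell/Z$ queries in expectation.*

Thus the horizon of a rollout adapts to the cluster, although no counter records it. All proofs for this section are in Appendix B.

### 4.2 Leaving a Cluster and Selecting a Policy

To enlarge a cluster with $K\ne S$, we need a policy that leaves $K$ quickly from *every* state, since the agent will later run it without a timeout. Exit probabilities of rollouts may be too small to estimate with bounded counters. We therefore only compare them.

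> **Routine** $\mathtt{Exit}(K,E)$
>
> 1. Draw $\pi$ uniformly from $A^K$.
> 2. For each $x\in K$, repeat the following *duel* until at least one of its two rollouts leaves $K$: perform a rollout of $(x,\pi)$ and a rollout of a fresh uniformly random pair in $K\times A^K$. If the rollout of $(x,\pi)$ did not leave $K$ in the last duel, go back to step 1.
> 3. Place a token on the first state $x$ of $K$ and advance it by $(K,\pi)$ until it leaves $K$, say at $y$. Return the link $(x,y,K,\pi)$.

**Lemma 9.** *Let $(K,E)$ be a $B$-good cluster, where $K\neq S$ and $B\ge D+Z$. With probability at least $1-4\delta$, $\mathtt{Exit}(K,E)$ returns a $\Lambda B$-good link after at most $\Lambda B/Z$ queries.*

The reason is that a rollout is long enough to cross the cluster. So a single policy has, from every state, an exit probability comparable to the largest one. This policy survives its duels with probability bounded away from zero, whereas a policy that is slow from some state rarely survives.

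Once the cluster is all of $S$, its clock outlasts the diameter and can be used to evaluate policies.

> **Routine** $\mathtt{Select}(S,E)$
>
> For each $\pi\in A^S$ and $x\in S$, average the last rewards of $\nu$ rollouts of $(x,\pi)$. Return a policy whose smallest average over $x$ is largest.

**Lemma 10.** *Let $(S,E)$ be a $B$-good cluster, where $B\ge D+Z$. With probability at least $1-2\delta$, $\mathtt{Select}(S,E)$ makes at most $\Lambda B/Z$ queries and returns a policy with $\mathrm{Reg}(T)\le3\delta T+\Lambda B$ for every $T$ and every initial state.*

Apart from the cluster, $\mathtt{Exit}$ stores two policies on $K$ and a constant number of tokens and indices. This takes $O(|K|\log m+\log n)$ bits. $\mathtt{Select}$ keeps only the current policy, the best one so far and a few counters, which takes $O(n\log m+\log(1/\delta))$ bits.

## 5 Main Result

We now return to a single trajectory.

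**Theorem 11.** *For all $\varepsilon,c\in(0,1]$ there is $T_0$ with $\log T_0=O(n^3\log(nm/\varepsilon)+\log(1/c))$ such that the following holds. For every agent $\mathcal L$ that uses $b(T)$ bits up to time $T$, there is a finite-state agent $\mathcal A$ with $b(T_0)+O(\log T_0)$ bits such that, in every communicating MDP $\mathcal M$,*

$$\mathcal T_{3\varepsilon}(\mathcal A,\mathcal M)\le\max\{\mathcal T_\varepsilon(\mathcal L,\mathcal M),\ cD^2\}.$$

**Corollary 12.** *There is an agent with $O(n^5m\log(nm/\varepsilon))$ bits whose learning time in every communicating MDP is*

$$\mathcal T_\varepsilon=O\Big(\frac{n^2mD^2}{\varepsilon^2}\log\frac{nmD}{\varepsilon}\Big).$$

*Proof.* By [8, Theorem 2], with probability at least $1-\delta'$ the realised regret of UCRL2 at time $T>1$ is at most $34Dn\sqrt{mT\log(T/\delta')}$. With $\delta'=\varepsilon/6$, this gives the stated bound on its learning time $\mathcal T_{\varepsilon/3}$. Between steps, UCRL2 stores one policy and $O(n^2m)$ counters bounded by $T$. Apply Theorem 11 with $\varepsilon/3$ and $c=1$. ∎

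The main obstacle to using Section 4 is that a query may carry the agent out of its cluster, with no known way back. We therefore run several routines concurrently and resume each one when its cluster is within reach.

**The agent $\mathcal A_Z$.** Set $\delta=\varepsilon/(8n)$. The agent stores a set of links, initially empty, which it views as a directed graph on $S$. A *sink* is a strongly connected component without outgoing edges. For a sink $K$, let $E_K$ be the set of links with $x_e\in K$. Each sink $K\ne S$ owns a suspended run of $\mathtt{Exit}(K,E_K)$, and the sink $S$ owns a run of $\mathtt{Select}(S,E_S)$. A run is started when its sink appears.

The agent proceeds in *rounds*:

1. Choose a sink that is reachable in the graph from the current state. Let $x$ be the starting state of that sink's pending query.
2. Attempt a simple path to $x$. If the attempt fails, end the round.
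3. Otherwise, answer the query by acting in the MDP, and continue the routine up to its next query. If it returns a link, add the link to the graph. If it returns a policy, *commit* to that policy forever.

A sink and its links remain unchanged until its own routine returns, and afterwards the same set is never a sink again. Components only merge, so any two sets that are ever sinks are nested or disjoint. Hence at most $2n-2$ of them differ from $S$, and there are at most $2n-2$ links.

If $e\in E_K$, then $y_e\in K$ because $K$ is a sink. Also $K_e$ is an earlier component containing $x_e$, so $K_e\subseteq K$. Thus $(K,E_K)$ is a cluster, and $|K_e|<|K|$ because $y_e\notin K_e$.

The links take $O(n^2\log m)$ bits, and simultaneous sinks are disjoint. So $\mathcal A_Z$ has $O(n^2\log m+\log(1/\varepsilon))$ bits. The parameter $Z$ enters only as the bias of a coin.

**Example 13.** Take $Z=1$ in $\mathcal M(p,p,0)$. The sink $\{1\}$ produces a link to state $2$ after order $1/p$ queries. The sink $\{2\}$ also needs order $1/p$ queries. A constant fraction of these send the agent to state $1$, and each return along the link takes $1/p$ steps. The total is of order $1/p^2$, in agreement with Theorem 4.

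Theorem 11 rests on the following bound, proved in Appendix C.

**Lemma 14.** *There is $\Phi=\Phi(n,m,\varepsilon)$ with $\log\Phi=O(n^3\log(nm/\varepsilon))$ such that for every $Z\ge1$, every communicating MDP, every initial state and every $T$, the agent $\mathcal A_Z$ has*

$$\mathrm{Reg}(T)\le\varepsilon T+\Phi\,\frac{(D+Z)^2}{Z}.$$

Intuitively, each new link is slower than its predecessors by a factor of at most $\Lambda$, which is independent of $D$. The exponent of $D$ therefore does not grow as clusters merge. Up to factors independent of $D$ and $Z$, there are $(D+Z)/Z$ queries, and each costs $D+Z$ steps.

*Proof of Theorem 11.* Put $Z=8\Phi/(c\varepsilon)$ and $T_0=\lceil8\Phi Z/\varepsilon\rceil$. The agent $\mathcal A$ runs $\mathcal L$ for $T_0$ steps, using a step counter, and then switches to $\mathcal A_Z$. The value of $\Phi$ in Appendix C exceeds $m^{n^2}/\varepsilon$, so $\mathcal A_Z$ has $O(\log T_0)$ bits. This gives the memory bound.

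Let $T>\max\{\mathcal T_\varepsilon(\mathcal L,\mathcal M),cD^2\}$. If $T\le T_0$, then $\mathrm{Reg}_{\mathcal A}(T)=\mathrm{Reg}_{\mathcal L}(T)\le\varepsilon T$.

Suppose $T>T_0$. Between times $T_0$ and $T$, the agent $\mathcal L$ would collect at most $(T-T_0)g^*+D$ in expectation. Hence $\mathrm{Reg}_{\mathcal L}(T_0)\le\mathrm{Reg}_{\mathcal L}(T)+D\le\varepsilon T+D$. By Lemma 14,

$$\mathrm{Reg}_{\mathcal A}(T)\le2\varepsilon T+D+\Phi\frac{(D+Z)^2}Z\le2\varepsilon T+8\Phi\max\Big\{Z,\frac{D^2}Z\Big\}\le2\varepsilon T+\varepsilon\max\{T_0,cD^2\}\le3\varepsilon T.\qquad∎$$

## 6 The Trade-Off Between Time and Memory

The second term in Lemma 14 is linear in $D$ when $Z$ is close to $D$. This suggests trying a geometric sequence of values of $Z$, which turns out to match Theorem 6.

Let $b^*(R,D_{\max})$ be the least number of bits of an agent that has $\mathcal T_\varepsilon\le RD$ in every MDP with $D\le D_{\max}$.

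**Theorem 15.** *Let $n\ge3$ and $\varepsilon\le1/4$. There is an integer $R_0=R_0(n,m,\varepsilon)$ such that for all integers $R_0\le R\le D_{\max}$,*

$$\log_2\log_RD_{\max}-5\ \le\ b^*(R,D_{\max})\ \le\ \log_2\log_RD_{\max}+O(n^2\log m+\log(1/\varepsilon)).$$

*Moreover, some agent with unbounded memory has $\mathcal T_\varepsilon\le R_0D$ in every communicating MDP.*

*Proof.* Let $\varepsilon'=\varepsilon/3$, let $\Phi=\Phi(n,m,\varepsilon')$, and take $R_0\ge\max\{n,20,(12\Phi/\varepsilon'^2)^2\}$.

For an agent with $N$ memory states, Theorem 6 gives $D_{\max}<R^{16N+7}\le R^{23N}$. This proves the lower bound.

For the upper bound, let $Z_j=R^{j/2}$ and $k=\lceil2\log_RD_{\max}\rceil$. The agent runs through phases $j=0,\dots,k$. In phase $j$ it runs a fresh copy of $\mathcal A_{Z_j}$ with accuracy $\varepsilon'$. For $j<k$, the phase ends after each step with probability $1/\mu_j$, where $\mu_j=4\Phi Z_{j+1}/\varepsilon'$. The last phase never ends. The only additional memory is the phase number, which has $k+1\le4\log_RD_{\max}$ values.

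Let $i$ be least with $Z_i\ge D$, so that $Z_i\le\sqrt R\,D$. Let $T_j$ be the number of the first $T$ steps that fall in phase $j$. The phases before $i$ have expected total length at most $\sum_{j<i}\mu_j\le8\Phi Z_i/\varepsilon'$.

The coins that end phases are independent of all other randomness. Conditionally on them, Lemma 14 bounds the regret of each phase $j\ge i$ by $\varepsilon'T_j+4\Phi Z_j\mathbf 1_{T_j>0}$. For $j>i$ we have $\mathbb P[T_j>0]\le\mathbb E[T_{j-1}]/\mu_{j-1}$, and so $4\Phi Z_j\,\mathbb P[T_j>0]\le\varepsilon'\,\mathbb E[T_{j-1}]$. Summing over the phases,

$$\mathrm{Reg}(T)\le2\varepsilon'T+\frac{12\Phi Z_i}{\varepsilon'}\le2\varepsilon'T+\varepsilon'RD .$$

This is at most $\varepsilon T$ for $T>RD$. The same argument with $k=\infty$ and $R=R_0$ proves the last claim. ∎

**Discussion.** For fixed $n,m,\varepsilon$, learning time linear in $D$ takes $\log_2\log D_{\max}\pm O(1)$ bits. The last claim of Theorem 15 also shows that the quadratic bound in Theorem 4 is caused by finite memory, and not merely by ignorance of $D$.

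## 7 Related Work and Conclusion

Finite-memory testing and bandit problems go back to [17, 7, 3]; see [1] for a survey. Liau et al. [14] obtain nearly optimal bandit regret with a constant number of words, whose length grows with the horizon.

The closest results for MDPs are those of Křetínský, Pérez and Raskin [11] and of Křetínský, Michel, Michel and Pérez [10]. The former construct finite-memory strategies that are near-optimal with high probability, given the support and a lower bound on the transition probabilities. Their exploration phase is exponentially long in $n$. The latter strengthen the guarantee to an almost sure one and also use such a lower bound. Our guarantees are in expectation and need neither piece of information.

Model-free RL [18] reduces storage to $O(nm)$ numbers. Recent work achieves this for average rewards with a generative model [20] and for reachability in MDPs without non-terminal end components [2]. These bounds count numbers rather than bits, so they do not yield finite-state agents.

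A threshold at $\log\log D$ also occurs in collaborative search of the plane [13]. That result charges the agent for the precision of its coins, which Theorem 6 does not.

Several of our ingredients have precedents. Growing a known region by policies that escape from it is the principle of $E^3$ [9]. Le et al. [12] store the graph of observed transitions in a finite automaton and use its end components to assign rewards. We likewise store a growing graph, but its edges are options in the sense of [19], selected for their speed. The merging of sinks resembles cycle contraction for optimum branchings [5] and the hierarchy of cycles in metastability [6]. Our duels are a form of Bernoulli race [4], and the phase number in Section 6 is an approximate counter [15].

**Conclusion.** Average-reward RL in communicating MDPs is possible in polynomial time with polynomially many bits, regardless of how small the transition probabilities are. Finite memory costs an additive term quadratic in the diameter, and no finite-state agent avoids it. Learning in time linear in the diameter requires a doubly logarithmic number of bits, and that number suffices.

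**Limitations.** The state and action sets must be known, and the MDP must be communicating. We count interaction steps and the memory retained between them, but not computation. The constant $\Phi$ is exponential in a polynomial of $n$. It affects Theorem 11 and Corollary 12 only through its logarithm, but it makes the threshold $R_0$ in Theorem 15 large. Our lower bounds concern the dependence on $D$, and we do not claim that the powers of $n$ and $m$ in our memory bounds are optimal.

## A Supplementary Materials for Section 3

**Lemma 16.** *Let the agent have $N$ memory states. Let $C,\Gamma,s_1$ be positive integers and $\beta\in(0,1]$, with $\sqrt\Gamma\ge4C/\beta$, and put $s_i=s_1\Gamma^{i-1}$. Suppose that for each $i=1,\dots,k$ there is a memory state $u_i$ with $\mathbb P_{u_i}[s_i<w\le Cs_i]\ge\beta$. Then $k\le N$.*

*Proof.* Let $Q(u,u')$ be the probability that, during a stay with $q=0$, the agent in memory state $u$ plays $a$ and moves to memory state $u'$. Define vectors in $\mathbb R^U$ by

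$$\psi_i(u)=\frac1{s_i}\sum_{d=0}^{s_i-1}Q^d(u_i,u),\qquad\varphi_j(u)=\mathbb P_u[0<w\le Cs_j].$$

By the Markov property,

$$H_{ij}:=\langle\psi_i,\varphi_j\rangle=\frac1{s_i}\sum_{d=0}^{s_i-1}\mathbb P_{u_i}[d<w\le d+Cs_j].$$

The $k\times k$ matrix $H$ has rank at most $N$. Each interval $(d,d+Cs_i]$ with $d<s_i$ contains $(s_i,Cs_i]$, so $H_{ii}\ge\beta$. A given value of $w$ is counted for at most $Cs_j$ values of $d$, so $0\le H_{ij}\le\min\{1,C\Gamma^{j-i}\}$.

The matrix with entries $\Gamma^{(i-j)/2}H_{ij}$ is similar to $H$ and has the same diagonal. Its off-diagonal entries are at most $C\Gamma^{-|i-j|/2}$. In each row they sum to at most $2C/(\sqrt\Gamma-1)<\beta$. This matrix is therefore strictly diagonally dominant, and $H$ has rank $k$. ∎

*Proof of Theorem 6.* Let $s$ be an integer with $n\le s\le D_{\max}/(2048R^2)$. We apply Lemma 5 with

$$p=\frac1{32Rs},\qquad T=\frac{4R}p=128R^2s,\qquad\eta=\frac1{8T},\qquad T'=17RT=2176R^3s .$$

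The MDP $\mathcal M(p,p,0)$ has $D\le3/p\le D_{\max}$ and $RD<T$, so $\mathrm{Reg}(T)\le T/4$ there. Since $p^2Ts=1/8$, part 2 with $I=[0,s]$ gives $f((s,\infty])\ge5/8$.

The MDP $\mathcal M(p,0,\eta)$ has $D\le16T\le D_{\max}$ and $RD<T'$, so $\mathrm{Reg}(T')\le T'/4$ there. Part 3 gives $f([T',\infty])\le3/8$.

Consequently $f((s,T'))\ge1/4$. Since $pT=4R$, part 1 yields a memory state $u$ with

$$\mathbb P_u[s<w\le2176R^3s]\ge\frac1{16R}.$$

Now take $C=2176R^3$, $\beta=1/(16R)$, $\Gamma=(20R)^8$ and $s_1=n$. Then $\sqrt\Gamma\ge4C/\beta$. If $D_{\max}\ge n(20R)^{8N+3}$, all of $s_1,\dots,s_{N+1}$ are admissible values of $s$. This contradicts Lemma 16. ∎

## B Supplementary Materials for Section 4

*Proof of Lemma 8.* Consider a token that starts at $x\in K_e$ and is advanced by $(K_e,\pi_e)$ until it leaves $K_e$. Its positions form a Markov chain. Let $v_e(x,y)$ be the expected number of queries it issues from $y$, and let $X_e(x)=\sum_yv_e(x,y)$.

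Let $\tau$ be its exit time, measured in steps. Each of the first $\tau-1$ steps ends a query with probability $1/Z$, so

$$\frac{\mathbb E\tau}Z\le X_e(x)=1+\frac{\mathbb E\tau-1}Z\le1+\frac{t(E)}Z .$$

By the Markov property, the number of queries issued from $x$ is geometric with mean $v_e(x,x)$. With restarts, the pair $(e,x)$ contributes a geometric number of ticks with mean $Fv_e(x,x)$. Each tick gives the second token an independent geometric number of steps with mean $Z$.

Hence $L$ is a sum of independent geometric variables: one with mean $Z$, and one with mean $ZFv_e(x,x)$ for each pair $(e,x)$. There are at most $1+(2n-2)(n-1)\le2n^2$ of them.

From $v_e(x,x)\le X_e(x)$ we get $\ell\le F(Z+t(E))\le2FB$. From $v_e(x,y)\le v_e(y,y)$ we get

$$FX_e(x)\le n\ell/Z .$$

Choosing $(e,x)$ with $\mathbb E\tau=t(E)$ gives $\ell\ge Ft(E)/n=n\,t(E)/(\kappa\delta)$. If $E=\emptyset$, this bound is trivial.

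Finally, each pair costs the clock $FX_e(x)\le n\ell/Z$ queries in expectation, and each summand of $L$ costs the second token at most $\ell/Z$. The total is at most $2n^2(n+1)\ell/Z\le4n^3\ell/Z$. ∎

*Proof of Lemma 9.* Let $\rho(x,\pi)$ be the probability that a rollout of $(x,\pi)$ leaves $K$, and let $\bar\rho$ be its average over $K\times A^K$. Let $G$ be a summand of $L$ with mean $\ell$, and let $\tau$ be the exit time from $K$.

Let $V(x)$ be the supremum of $\mathbb P_x[\tau\le G]$ over all history-dependent policies, with $G$ independent of the trajectory. This is a discounted problem with discount factor $1-1/\ell$. So a single $\pi^\circ\in A^K$ attains $V(x)$ for all $x\in K$ [16, Chapter 6]. Put $\bar V=\max_xV(x)$.

*Step 1: $\bar V\ge\ell/(\ell+D)$.* Take a memoryless policy that reaches a fixed state outside $K$ in expected time at most $D$ from everywhere. Let $x\in K$ minimise $\mathbb E_x\tau$ under this policy, with minimum $t_0\le D$. We have

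$$\mathbb E_x\min\{\tau,G\}=\sum_{k\ge1}\mathbb P_x[\tau\ge k]\,\mathbb P[G\ge k]=\ell\,\mathbb P_x[G\le\tau].$$

The Markov property at time $G$ gives

$$t_0\ge\ell\,\mathbb P_x[G\le\tau]+t_0\,\mathbb P_x[G<\tau]\ge(1-\bar V)(\ell+t_0).$$

Hence $\bar V\ge\ell/(\ell+t_0)\ge\ell/(\ell+D)$.

*Step 2: $V(x)\ge\kappa\bar V/2$ for all $x\in K$.* Attempt a path from $x$ to a state maximising $V$, and let $\theta$ be the duration of the attempt. By (2) and Lemma 8,

$$\mathbb P[G\le\theta]\le\frac{n\,t(E)}\ell\le\kappa\delta\le\frac\kappa2 .$$

So with probability at least $\kappa/2$ the attempt succeeds and $G>\theta$. A successful attempt stays in $K$. Continuing with $\pi^\circ$ proves the claim, since $G$ is memoryless.

*Step 3: comparison with $\bar\rho$.* Every summand of $L$ is stochastically dominated by $G$. A union bound over the summands gives $\rho(x,\pi)\le2n^2\bar V$ for all $(x,\pi)$. Since $L\ge G$, we also have $\rho(x,\pi^\circ)\ge V(x)\ge\kappa\bar V/2$, and so $\bar\rho\ge m^{-n}\kappa\bar V/2$. Together with Step 1 and $\ell+D\le3FB$, this yields

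$$\rho(x,\pi^\circ)\ge\frac{\kappa}{4n^2}\,\bar\rho\quad\text{for all }x\in K,\qquad\qquad\frac\ell{\bar\rho}\le\frac{6m^nFB}\kappa.\tag{3}$$

*Step 4: the chosen policy is fast.* Write $\rho=\rho(x,\pi)$. The policy $\pi$ survives the duels at $x$ with probability $\rho/(\rho+\bar\rho-\rho\bar\rho)$, which lies between $\rho/(\rho+\bar\rho)$ and $\rho/\bar\rho$. By (3), $\pi^\circ$ survives at each state with probability at least $\kappa/(8n^2)$. So each draw is accepted with probability at least $\alpha$.

Call $\pi$ *weak* if $\rho(x,\pi)<\delta\alpha\bar\rho$ for some $x$. A weak policy survives with probability less than $\delta\alpha$. Hence the accepted policy is weak with probability at most $\delta$.

Suppose $\pi$ is not weak. Cut its trajectory into segments whose lengths are independent copies of $L$. Each segment leaves $K$ with conditional probability at least $\delta\alpha\bar\rho$. By Wald's identity and (3),

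$$t(K,\pi)\le\frac{2n^2\ell}{\delta\alpha\bar\rho}\le\Lambda_0B,\qquad\text{where }\Lambda_0=\frac{12n^2m^nF}{\delta\alpha\kappa}\le\Lambda .$$

The exit states of probability less than $\delta/n$ have total probability at most $\delta$. So the returned link is $\Lambda B$-good except with probability $2\delta$.

*Step 5: the number of queries.* In expectation there are at most $1/\alpha$ draws, at most $n/\bar\rho$ duels per draw, and at most $8n^3\ell/Z$ queries per duel. The last two bounds hold conditionally on the past, so the three multiply. By (3), their product is at most $4n^2\delta\Lambda_0B/Z$.

For a policy that is not weak, the last step of the routine makes at most $1+\Lambda_0B/Z\le2\Lambda_0B/Z$ queries in expectation. Two applications of Markov's inequality show that, outside a further event of probability $2\delta$, the total number of queries is at most

$$\Big(4n^2+\frac2\delta\Big)\frac{\Lambda_0B}Z\le\frac{6n^2\Lambda_0B}{\delta Z}\le\frac{\Lambda B}Z .\qquad∎$$

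*Proof of Lemma 10.* Any state can be reached by repeated attempts, each starting where the previous one ended. By (2), $D\le n\,t(E)/\kappa$. Lemma 8 therefore gives $\ell\ge D/\delta$.

Let $P_\pi$ and $r_\pi$ be the transition matrix and reward vector of $\pi\in A^S$. The last reward of a rollout of $(x,\pi)$ has mean $W_\pi(x)=\mathbb E[(P_\pi^{L-1}r_\pi)(x)]$. If $\pi^*$ attains the maximum in (1) at every state, then

$$W_{\pi^*}(x)-g^*=\mathbb E\big[(P_{\pi^*}^{L-1}h)(x)-(P_{\pi^*}^{L}h)(x)\big].$$

Since $L$ has an independent geometric summand of mean $\ell$, the total variation distance between $L-1$ and $L$ is at most $1/\ell$. Hence $|W_{\pi^*}(x)-g^*|\le D/\ell\le\delta$.

By Hoeffding's inequality, with probability at least $1-\delta$ all $nm^n$ averages are within $\delta$ of their means. In that case the returned policy $\pi$ satisfies $W_\pi\ge g^*-3\delta$ at every state. For all $x$ and $T$ it follows that

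$$T(g^*-3\delta)\le\sum_{i<T}(P_\pi^iW_\pi)(x)=\mathbb E\sum_{i=L-1}^{L+T-2}(P_\pi^ir_\pi)(x)\le\sum_{i<T}(P_\pi^ir_\pi)(x)+\mathbb EL .$$

Since $\mathbb EL\le4n^2FB\le\Lambda B$, this is the regret bound.

The expected number of queries is at most $\nu nm^n\cdot8n^3FB/Z\le\delta\Lambda B/Z$. Markov's inequality completes the proof. ∎

## C Supplementary Materials for Section 5

*Proof of Lemma 14.* Put $B_k=\Lambda^k(D+Z)$, and call a link $e$ *sound* if it is $B_{|K_e|}$-good. If all links of a sink $K$ are sound, then $(K,E_K)$ is a $B_{|K|-1}$-good cluster, because $|K_e|<|K|$ for $e\in E_K$.

Say that the routine of such a sink *misbehaves* if it does one of the following:

- issues more than $B_n/Z$ queries;
- returns a link that is not sound;
- returns a policy that violates $\mathrm{Reg}(T)\le3\delta T+B_n$ for some $T$ and some initial state.

*Misbehaviour is unlikely.* The agent decides to answer a query before it sees any step of the answer. By the Markov property, each answer has the law prescribed in Section 4, conditionally on the entire past. Hence, given the history when a sink appears, the run of its routine can be coupled to be a prefix of a run in the setting of Section 4. If the prefix misbehaves, so does the complete run.

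There are at most $2n-2$ runs of $\mathtt{Exit}$ and one of $\mathtt{Select}$. By Lemmas 9 and 10, the probability that some routine misbehaves is at most $4\delta(2n-2)+2\delta=(8n-6)\delta$.

*The agent commits quickly.* Call a round *regular* if no routine has misbehaved before it begins. By induction on the order in which links are added, all links present at the beginning of a regular round are sound.

By (2), conditionally on the past, a regular round answers a query with probability at least $\kappa$ and has expected length at most $(n-1)B_n+Z\le nB_n$. At most $2nB_n/Z$ queries are answered in regular rounds. So the expected number of regular rounds is at most $2nB_n/(\kappa Z)$, and their expected total length is at most $2n^2B_n^2/(\kappa Z)$. By Markov's inequality, with probability at least $1-\delta$ their total length is at most

$$\Theta=\frac{2n^2B_n^2}{\delta\kappa Z}.$$

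If no routine misbehaves, all rounds are regular. Rounds continue until the agent commits. Therefore, with probability at least $1-(8n-5)\delta$, the agent commits by time $\Theta$ to a policy whose regret over any $T$ steps from any state is at most $3\delta T+B_n$.

*Regret.* This event is determined by the history at the time of commitment. Conditionally on it, the regret at time $T$ is at most $\Theta+3\delta T+B_n$. Conditionally on its complement, the regret is at most $T$. Since $B_n\le\Theta$ and $8n\delta=\varepsilon$,

$$\mathrm{Reg}(T)\le\varepsilon T+2\Theta=\varepsilon T+\Phi\,\frac{(D+Z)^2}Z,\qquad\text{where }\Phi=\frac{4n^2\Lambda^{2n}}{\delta\kappa}.$$

Finally, $\log\Lambda=O(n^2\log(nm/\varepsilon))$ gives $\log\Phi=O(n^3\log(nm/\varepsilon))$. ∎
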